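# Following the proximal flow beyond first order: randomized methods of order 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the proximal flow of a nonsmooth convex function on $\mathbb R^d$ can be followed with $N$ proximal steps. The proximal point method has error $O(1/N)$, and already in the plane no deterministic method does better in the worst case. We show that randomization breaks this barrier in every dimension. For each $\eta>0$, a randomized multi-step method has error $O_{d,\eta}(N^{-5/4+\eta})$, uniformly over all closed convex functions with bounded initial slope. We also show that no method has order above $\frac54(1-6^{1-d})^{-1}$. Hence $5/4$ is the supremum of the orders that are attainable in all finite dimensions.

## 1 Introduction

Let $F$ be a closed convex function on $\mathbb R^d$, such as a convex loss plus an $\ell_1$ penalty or a constraint. We consider the problem of computing its *proximal flow*

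$$\dot x(t)\in-\partial F(x(t)),\qquad x(0)=x_0, \tag{1}$$

from evaluations of $\operatorname{prox}_{\beta F}(x)=\operatorname{argmin}_u\{F(u)+\frac1{2\beta}\|u-x\|^2\}$. The proximal point method (PPM) is the implicit Euler scheme for (1).

Huang and Sun [11, 12] apply the proximal map to a linear combination of past iterates, with weights from the backward differentiation formulas (BDF). They attribute the gains that they observe to a smaller truncation error. However, the order conditions behind BDF need a smooth trajectory, and the velocity in (1) can jump.

This leaves two questions. First, can any proximal method follow every convex flow with order higher than one? Second, if so, how high can the order be?

For the first question, the answer is no for deterministic methods and yes for randomized ones. For the second, we show that the best order in dimension $d$ is at least $5/4$, and that it tends to $5/4$ exponentially fast as $d$ grows.

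### 1.1 Related Work

**Proximal point method.** Crandall and Liggett [5] proved order $1/2$ for implicit Euler on accretive operators. For subdifferentials, order one is due to Rulla [19] and Nochetto, Savaré and Verdi [15], among others. Our starting point is the a posteriori estimate of [15]. Matthes and Plazotta [14] proved order $1/2$ for BDF2 in metric spaces without smoothness assumptions. Higher-order methods for nonsmooth dynamics typically assume piecewise smooth structure and locate the switching events [1]. We know of no earlier method with order above one on all convex functions on $\mathbb R^d$ for $d\ge2$.

**Randomized methods for dynamical systems.** For vector fields with bounded derivatives, randomization gains half an order [13, 10]. The constants there depend on the Lipschitz constant of the field, so these results do not apply to (1). Eisenmann et al. [6] obtain order $1/2$ for a randomized implicit Euler scheme with coefficients that are irregular in time. On autonomous problems their scheme is PPM. For $d=1$ our problem is close to integrating a monotone function, where Novak [16] found randomized order $3/2$.

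We borrow the recursive improvement of a solver from Kacewicz [13], and the randomized telescoping sum from multilevel Monte Carlo [8, 9, 18]. Our induction on surviving directions is similar in spirit to Simon's factorization forests [20].

**Lower bounds.** Our hard functions encode a tree of noisy majorities. The distribution is the broadcast process [7], and the query bound is of the kind known for composed gap majorities [3]. The new step is to make a convex flow evaluate the tree with one coordinate per level.

### 1.2 Contributions

Our results are the following.

- We construct a randomized method that follows any convex proximal flow in $\mathbb R^d$ to accuracy $\epsilon$ with $O_{d,\eta}(\epsilon^{-4/5-\eta})$ proximal steps (Theorem 1).
- We prove that every randomized method needs $\epsilon^{-\frac45(1-6^{1-d})}$ steps, up to logarithms (Theorem 2).
- For comparison, we record that deterministic methods, including all BDF schemes, need $\Omega(1/\epsilon)$ steps when $d\ge2$ (Proposition 1).

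## 2 Preliminary

### 2.1 Function conditions

**Definition 1.** A pair $(F,x_0)$ is *admissible* if $F:\mathbb R^d\to(-\infty,\infty]$ is proper, closed and convex, and $\partial F(x_0)$ contains a vector of norm at most $1$.

We use the following standard facts [4]. Equation (1) has a unique solution $x(t)=S_tx_0$. Its speed is nonincreasing and, for an admissible pair, at most $1$. The maps $S_t$ form a semigroup and are nonexpansive.

We take the final time to be $1$. For final time $T$ and initial slope $G$, rescaling multiplies all errors by $GT$.

### 2.2 Order of a discretization

A *method* knows $x_0$ and makes adaptive queries $(x,\beta)\mapsto\operatorname{prox}_{\beta F}(x)$. Its *cost* is the number of queries.

**Definition 2.** Let $N_d(\epsilon)$ be the least worst-case cost of a randomized method that, for every admissible pair, returns a point within $\epsilon$ of $x(1)$ with probability at least $2/3$. The *optimal order* is

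$$\alpha_d=\sup\{\alpha>0:\ N_d(\epsilon)=O(\epsilon^{-1/\alpha})\}.$$

**Example: A tilted valley.** Let $F(y)=|y_1-\phi y_2|$ with $\phi$ small. The trajectories from $(r,0)$ and $(-r,0)$ both reach the valley floor, where they stay about $2\phi r$ apart. So even an error in a strongly contracted direction can leave a permanent trace. Our upper bound controls these traces, and our lower bound uses them to store information.

## 3 Accelerated methods

We outline the method here and specify it in Appendix A.

Suppose that a solver reaches tolerance $r$ at cost about $r^{-2a}$. For PPM, $a=1/2$. Cutting the time interval into $K$ pieces and solving each to tolerance $\rho$ multiplies the cost bound by $K^{1-3a}(r/\rho)^{2a}$.

If squared errors add, we need $\rho=rK^{-1/2}$, and nothing is gained. We arrange for $\rho\approx rK^{-1/4}$ to suffice. The factor is then $K^{1-5a/2}$, so the solver improves as long as $a>2/5$. This takes three ingredients.

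**Sampled multi-step updates.** Let $A_0,\dots,A_I$ estimate the same point with geometrically decreasing tolerances. Given $\pi\in(0,1]$, draw independent Bernoulli variables $\chi_i$ with means $\pi2^{-i}$ and set

$$y=A_0+\sum_{i=1}^I\frac{2^i\chi_i}{\pi}(A_i-A_{i-1}). \tag{2}$$

Only the estimates that appear in the sum are computed. The mean of $y$ is $A_I$. This alone is not enough, because the variances of successive steps still add.

**Flattening windows.** Suppose that the flow carries a $k$-dimensional disc around the trajectory almost rigidly. Then the errors along the disc are much smaller than $\rho$. After each piece, we follow the flow with high precision until a surrounding ball has been flattened to $k$ dimensions, and only then apply (2). During this window $k+1$ directions survive. By downward induction on $k$, the window is cheap to simulate.

**Extrapolation from the interior.** At a kink or a constraint, directions may survive on one side of the current point $y$ only. We then simulate from two interior points $y+u$ and $y+2u$ and extrapolate back.

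## 4 Analysis over nonsmooth problems

### 4.1 Convergence result

**Theorem 1.** *For every $d\ge1$ and $\eta>0$ there is a constant $C_{d,\eta}$ with the following property. For every $\epsilon\in(0,1/3)$, a randomized method of cost at most*

$$C_{d,\eta}\,\epsilon^{-4/5-\eta}$$

*returns, on every admissible pair, a point within $\epsilon$ of $x(1)$ with probability at least $1-\epsilon$.*

*Proof.* See Appendix A. ∎

The constant does not depend on $F$. In particular, the bound is uniform in the stiffness and in the number of kinks that the trajectory meets.

### 4.2 Lower bounds

**Theorem 2.** *For every $d\ge2$ there is $c_d>0$ such that, for all small $\epsilon$,*

$$N_d(\epsilon)\ge c_d\,\epsilon^{-\frac45(1-6^{1-d})}\big/\log^{2d}(1/\epsilon).$$

*This remains true if the method may also query values and subgradients of $F$.*

**Proposition 1.** *For $d\ge2$, every deterministic method of cost $N\ge1$ has error at least $c/N$ on some admissible pair, where $c>0$ is absolute.*

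*Proof.* Both statements are proved in Appendix B. ∎

**Corollary 1.** *For $d\ge2$,*

$$\frac54\le\alpha_d\le\frac54\cdot\frac{6^{d-1}}{6^{d-1}-1}.$$

*In particular, $\inf_d\alpha_d=\lim_{d\to\infty}\alpha_d=5/4$.*

The upper bound is $9/7$ for $d=3$, and it is below $1.251$ for $d=5$.

## 5 Conclusion and Future Work

Convexity alone is enough to follow a finite-dimensional proximal flow with order higher than one. Randomization is necessary for this, and the limiting order is $5/4$.

These results concern query complexity with exact proximal maps. The constants in Theorem 1 are very large, and we do not claim that the method is practical. We leave open the exact value of $\alpha_d$ within the interval of Corollary 1, the extension to weakly convex functions, and the design of a simple scheme of order above one.

## References

1. V. Acary and B. Brogliato. *Numerical Methods for Nonsmooth Dynamical Systems*. Springer, 2008.
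2. L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
3. S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.
4. H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
5. M. Crandall and T. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.* 93, 1971.
6. M. Eisenmann, M. Kovács, R. Kruse and S. Larsson. On a randomized backward Euler method for nonlinear evolution equations with time-irregular coefficients. arXiv:1709.01018.
7. W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10, 2000.
8. M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.
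9. S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity* 14, 1998.
10. S. Heinrich and B. Milla. The randomized complexity of initial value problems. *J. Complexity* 24, 2008.
11. Y. Huang and Y. Sun. Follow the flow: Proximal flow inspired multi-step methods. arXiv:2211.04653.
12. Y. Huang and Y. Sun. Proximal flow inspired multi-step methods. arXiv:2501.08146.
13. B. Kacewicz. Almost optimal solution of initial-value problems by randomized and quantum algorithms. *J. Complexity* 22, 2006.
14. D. Matthes and S. Plazotta. A variational formulation of the BDF2 method for metric gradient flows. *ESAIM: M2AN* 53, 2019.
15. R. Nochetto, G. Savaré and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53, 2000.
16. E. Novak. Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.* 115, 1992.
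17. R. Rado. A theorem on general measure. *J. London Math. Soc.* 21, 1946.
18. C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.
19. J. Rulla. Error analysis for implicit approximations to solutions to Cauchy problems. *SIAM J. Numer. Anal.* 33, 1996.
20. I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.* 72, 1990.

## A CONVERGENCE PROOFS

### A.1 Conventions

Fix $d$ and $\eta\in(0,1/4]$, and take $x_0=0$. We may assume that $\epsilon$ is small. Put $\Lambda=\log(1/\epsilon)$.

**Smoothing.** Let $F_\beta$ be the Moreau envelope of $F$ with $\beta=\epsilon^2/2$, and let $u(t)$ be its flow from $0$. Since $v=\nabla F_\beta(u)$ belongs to $\partial F(u-\beta v)$, monotonicity gives

$$\tfrac12\tfrac{d}{dt}\|u-x\|^2\le-\beta\langle v+\dot x,v\rangle\le\beta/4.$$

Hence $\|u(1)-x(1)\|\le\epsilon/2$. The gradient of $F_\beta$ costs one query, and so does

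$$\operatorname{prox}_{hF_\beta}(x)=x+\tfrac h{h+\beta}\big(\operatorname{prox}_{(h+\beta)F}(x)-x\big).$$

From now on we write $F$ for $F_\beta$. Thus $\nabla F$ is $2\epsilon^{-2}$-Lipschitz and $\|\nabla F(0)\|\le1$.

**Asymptotic notation.** Each procedure receives a point $x$, a duration $H\le1$ and a tolerance $r$, and estimates $S_Hx$. The numbers $\|x\|$, $r$, $1/r$ and all further parameters are *moderate*, that is, bounded by a fixed power of $1/\epsilon$. Procedures are nested to a depth that depends only on $d$ and $\eta$.

We write $A\lesssim B$ for $A\le C\Lambda^CB$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\epsilon^s)$ for every $s$. The constants in these two notations may depend on $d$, $\eta$, the procedure, the powers that bound its inputs, and the number of atoms of the test measure introduced below. They are uniform in everything else. Exponents written $O(1)$ depend **only on $d$ and $\eta$**.

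A procedure makes a moderate number of calls to earlier procedures. In the analysis we replace any call that violates a w.o.p. guarantee that we use by an exact answer at no cost. W.o.p. this changes nothing, and it lets us treat those guarantees as sure bounds inside expectations.

### A.2 A stronger notion of accuracy

Fix $x$ and $H$, and put $T=S_H$. The *dissipation* of two points is

$$D(p,p')=\|p-p'\|^2-\|Tp-Tp'\|^2\ge0.$$

A *test measure* $\mu$ is a finitely supported probability measure on $\mathbb R^d$. Write $\bar\mu$ for its mean, $\operatorname{Var}\mu=\int\|p-\bar\mu\|^2d\mu$ for its variance, and $T\mu$ for its image. Put

$$c(\mu)=\int D(x,p)\,d\mu,\qquad b(\mu)=\|Tx-\overline{T\mu}\|.$$

Expanding squares gives

$$\mathcal D(\mu):=c(\mu)+b(\mu)^2=\int\|x-p\|^2d\mu-\operatorname{Var}T\mu=\|x-\bar\mu\|^2+\operatorname{Var}\mu-\operatorname{Var}T\mu. \tag{3}$$

**Definition 3.** A random point $y$ is *$r$-accurate* if, for each test measure $\mu$, w.o.p. $\|y-Tx\|\le r$ and

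$$\int|\langle y-Tx,\,Tp-Tx\rangle|\,d\mu\lesssim r^2+r\,b(\mu)+c(\mu). \tag{4}$$

For example, suppose that $T$ preserves the length $\ell$ of a segment centered at $x$. Then (4) bounds the error along the image of the segment by about $r^2/\ell$.

Define the *excess* of $y$ by

$$g(p)=\|y-Tp\|^2-\|x-p\|^2=\|y-Tx\|^2-2\langle y-Tx,Tp-Tx\rangle-D(x,p).$$

**Lemma 1.** *Suppose that $\|y-Tx\|\le r$.*

*(a) Inequality (4) implies $\int|g|\,d\mu\lesssim r^2+\mathcal D(\mu)$.*

*(b) Fix a constant $\kappa\in(0,1]$. If $\int g_+\,d\mu\lesssim r^2$ w.o.p. for each $\mu$ with $\mathcal D(\mu)\le\kappa r^2$, then $y$ is $r$-accurate.*

*Proof.* Part (a) follows from the second formula for $g$.

For (b), note that $\int g\,d\mu\ge-\mathcal D(\mu)$ by (3). So if $\mathcal D(\mu)\le\kappa r^2$, then $\int|g|\,d\mu\lesssim r^2$, and the left side of (4) is $\lesssim r^2$.

For general $\mu$, apply this to $\mu'=s\mu+(1-s)\delta_x$, where

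$$1/s=1+2c(\mu)/(\kappa r^2)+2b(\mu)/(\kappa r).$$

We have $\mathcal D(\mu')=sc(\mu)+s^2b(\mu)^2\le\kappa r^2$. The left side of (4) for $\mu'$ is $s$ times that for $\mu$. Dividing by $s$ gives (4). ∎

### A.3 Composing steps

A *path* consists of times $0=t_0\le t_1\le\dots\le H$ and points $y_0=x,y_1,\dots$. Put

$$\hat y_j=S_{t_j-t_{j-1}}y_{j-1},\qquad \xi_j=y_j-\hat y_j.$$

Let $x_j,p_j,\mu_j$ be the images of $x,p,\mu$ under $S_{t_j}$. The quantities $c$ and $b$ for step $j$ are

$$c_j(\mu)=\int\big(\|y_{j-1}-p_{j-1}\|^2-\|\hat y_j-p_j\|^2\big)d\mu,\qquad b_j(\mu)=\|\hat y_j-\bar\mu_j\|.$$

Variances decrease along the flow, so (3) gives $\|x_j-\bar\mu_j\|^2\le\mathcal D(\mu)$. Telescoping $\|y_j-p_j\|^2$ gives, for every $l$,

$$\|y_l-p_l\|^2-\|x-p\|^2\le\sum_{j\le l}\big(\|\xi_j\|^2+2\langle\xi_j,\hat y_j-p_j\rangle\big), \tag{5}$$

$$\sum_{j\le l}c_j(\mu)\le\mathcal D(\mu)+\sum_{j\le l}\big(\|\xi_j\|^2+2\langle\xi_j,\hat y_j-\bar\mu_j\rangle\big). \tag{6}$$

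For (6) we also used $\int\|y_l-p_l\|^2d\mu\ge\operatorname{Var}T\mu$.

**Lemma 2.** *Suppose that a path ends at time $H$, that step $j$ is $r_j$-accurate given the past, and that $\sum r_j\le r$. Then its endpoint is $r$-accurate.*

*Proof.* By nonexpansiveness, $\|y_j-x_j\|\le r$. If $\mathcal D(\mu)\le r^2$, then $b_j\le2r$, and (6) gives $\sum c_j\le6r^2$. By (4) and (5),

$$\int g_+\,d\mu\lesssim\sum_j(r_j^2+r_jr+c_j)\lesssim r^2.$$

Apply Lemma 1(b). ∎

Call step $j$ *sampled* if it has the following form. First $t_j$, $r_j$, $\pi_j$ and points $A_0,\dots,A_I$ with $\|A_i-\hat y_j\|\le2^{-i}r_j$ are determined. Then $y_j$ is drawn from (2) with $\pi=\pi_j$. In the analysis we imagine that all the $A_i$ are computed, and we charge only for those used. We always have $I\lesssim1$.

Conditionally on the $A_i$, the point $y_j$ has mean $A_I$ and variance at most

$$\pi_j^{-1}\sum_i2^i\|A_i-A_{i-1}\|^2\le9r_j^2/\pi_j. \tag{7}$$

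Also, $\|\xi_j\|\le(1+3I)r_j/\pi_j$ surely.

**Lemma 3.** *Consider a path of $\tau$ sampled steps, where $\tau$ is a stopping time with $\tau\le J\le2^I$. Let sums run over $j\le\tau$. Suppose that $\mathbb E\sum\|\xi_j\|^2\le V^2$ and $2^{-I}r_j\le V/J$. Then:*

*(a) $\mathbb P(\max_j\|y_j-x_j\|>u)\le9V^2/u^2$.*

*(b) $\mathbb E\sum c_j(\mu)\le2\mathcal D(\mu)+8V^2$.*

*(c) Suppose that $\int|\langle A_i-\hat y_j,p_j-\hat y_j\rangle|\,d\mu\lesssim2^{-i}\zeta_j+\gamma_j$ for all $i$ and $j$, where $\zeta_j,\gamma_j\ge0$ are determined before the draw in step $j$. Then*

$$\mathbb E\int\big(\|y_\tau-p_\tau\|^2-\|x-p\|^2\big)_+d\mu\lesssim V^2+\Big(\mathbb E\sum\zeta_j^2/\pi_j\Big)^{1/2}+\mathbb E\sum\gamma_j.$$

*Proof.* The conditional mean of $\xi_j$ has norm at most $V/J$. Let $e^2$ be the supremum of $\mathbb E\|y_\sigma-x_\sigma\|^2$ over stopping times $\sigma\le\tau$. Since $\|\hat y_j-x_j\|\le\|y_{j-1}-x_{j-1}\|$, inequality (5) with $p=x$ gives $e^2\le V^2+2Ve$. So $e\le3V$. Stopping when the error first exceeds $u$ gives (a).

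Similarly, (6) gives $\mathbb E\sum c_j\le\mathcal D+V^2+2V(3V+\sqrt{\mathcal D})$, which implies (b).

For (c), fix an atom $p$ and split

$$\mu(\{p\})\langle A_i-\hat y_j,\hat y_j-p_j\rangle=u_i+u_i',\qquad |u_i|\lesssim2^{-i}\zeta_j,\quad|u_i'|\lesssim\gamma_j.$$

Insert the two sequences separately into (2). The second gives a variable of conditional $L^1$ norm $\lesssim\gamma_j$. The first gives a variable with conditional mean $u_I$ and conditional variance $\lesssim\zeta_j^2/\pi_j$. The centered parts of these variables are martingale differences in $j$. Their means have total size $\lesssim2^{-I}\sum\zeta_j\le(\sum\zeta_j^2)^{1/2}$. Sum over the atoms and use (5). ∎

A *run* is a randomized computation that returns a point or aborts. To *repeat* it, execute $\lceil\Lambda^2\rceil$ independent copies in lockstep until nine tenths have stopped. If at least half of all the copies have returned points, output a centerpoint of those points. Otherwise, fail.

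Here a *centerpoint* is a point such that every closed half-space containing it contains at least a fraction $1/(d+1)$ of the given points. One always exists [17]. Put $\kappa_0=1/(20(d+1))$.

**Lemma 4.** *Each of the following conclusions holds w.o.p.*

*(a) If a run returns a point outside a given closed convex set with probability at most $\kappa_0$, then its repetition does not return a point outside that set.*

*(b) If a run aborts with probability at most $1/4$, then its repetition does not fail.*

*(c) If a run costs at most $M$ with probability at least $19/20$, then its repetition costs $\lesssim M$.*

*Proof.* Apply Hoeffding's inequality. In (a), at most a fraction $4\kappa_0<1/(d+1)$ of the returned points lie outside the set. So no half-space separates the centerpoint from the set. ∎

We will use (a) together with the fact that $\int g_+\,d\mu$ is a convex function of $y$.

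### A.4 The first solver

For a reference point $z$, let $w(t)=\|\nabla F(S_tz)\|^2$. This function is nonincreasing.

**Definition 4.** A *solver of exponent $a$* is a procedure with $r$-accurate output that satisfies the following for some constant $B\ge1$. For every $z$, its cost is w.o.p. $\lesssim\Delta+W$, where

$$\Delta=1+\frac{\|x-z\|^2}{r^2},\qquad W=\left(\frac{H^2\,(w(0)-w(BH))}{r^2}\right)^a.$$

The point $z$ is used only in the analysis. For a call that starts at time $t$, we use the reference point $S_tz$.

Consider $m$ calls with tolerance $\rho$ on nonoverlapping subintervals of $[0,H]$ of length $h$, where the last may be shorter. The intervals obtained by stretching them to the right by the factor $B$ lie in $[0,BH]$ and have bounded overlap. By Hölder's inequality, the $W$-terms of these calls sum to

$$\lesssim m^{1-a}(h/H)^{2a}(r/\rho)^{2a}\,W. \tag{8}$$

**Lemma 5.** *There is a solver of exponent $1/2$.*

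*Proof.* Run PPM from $y_0=x$ with steps $h_j=t_j-t_{j-1}$. Put $v_j=\nabla F(y_j)$ and $G_j=\|v_j\|^2$. By monotonicity of $\nabla F$, the sequence $G_j$ is nonincreasing. We recall two known estimates [15, 2], with proofs.

First, let $Y(t)=y_{j-1}-tv_j$ and $p(t)=S_tp$ for $0\le t\le h_j$. Convexity gives

$$\tfrac12\tfrac d{dt}\|Y-p\|^2\le F(Y)-F(y_j)-\langle v_j,Y-y_j\rangle\le(h_j-t)\langle v_{j-1}-v_j,v_j\rangle\le\tfrac{h_j-t}2(G_{j-1}-G_j).$$

So the excess of the final point $y_l$ satisfies, for every $p$,

$$g(p)\le\Theta:=\tfrac12\sum_jh_j^2(G_{j-1}-G_j). \tag{9}$$

Second, we have $F(y_{j-1})-F(y_j)\ge h_jG_j$ and

$$\tfrac12\|y_{j-1}-z\|^2-\tfrac12\|y_j-z\|^2\ge h_j(F(y_j)-F(z))+\tfrac12h_j^2G_j.$$

Multiply the first inequality by $t_{j-1}$, add the second, and sum. This gives

$$t_j(F(y_j)-F(z))+\tfrac12\|y_j-z\|^2+\tfrac12t_j^2G_j\le\tfrac12\|x-z\|^2.$$

By convexity, the first two terms sum to at least $-\frac12t_j^2\|\nabla F(z)\|^2$. Hence

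$$G_j\le\|\nabla F(z)\|^2+\frac{\|x-z\|^2}{t_j^2},\qquad\|\nabla F(S_tx)\|^2\le\|\nabla F(z)\|^2+\frac{\|x-z\|^2}{t^2}. \tag{10}$$

The second inequality follows from the first by refining the mesh.

Now take $t_1=\min\{H,r/(2+2\sqrt{G_0})\}$ and $t_{j+1}=\min\{H,(1+1/q)t_j\}$. Starting from $q=1$, double $q$ until the computable number $\Theta$ is at most $r^2$. By (9) and Lemma 1(b), the output is $r$-accurate.

To bound $q$, group the terms of $\Theta$ by the dyadic range of $t_{j-1}$. This gives

$$\Theta\le r^2/8+C\Lambda q^{-2}\max_jt_j^2(G_j-G_l).$$

By (10), applied to the points $S_Hz$ and $y_l$, and by (9),

$$w(2H)\le G_l+(\|x-z\|^2+\Theta)/H^2.$$

So the maximum is at most $2\|x-z\|^2+\Theta+H^2(w(0)-w(2H))$. The doubling therefore stops with $q\lesssim\Delta+W$, where $a=1/2$ and $B=2$. The mesh has $\lesssim q$ steps. ∎

### A.5 Induction on the surviving directions

In this subsection we assume that a solver of exponent $a$ is given, with

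$$\tfrac25(1+\eta)\le a\le\tfrac12.$$

For a finite set $Z$, let $\operatorname{vol}_k(Z)$ be the maximum of $\|(z_1-z_0)\wedge\dots\wedge(z_k-z_0)\|$ over $z_0,\dots,z_k\in Z$. Put $\operatorname{vol}_0=1$.

An input $(x,H,r)$ is *$(k,\lambda)$-thick* if there is a set $Z$ of at most $\lambda$ points, all within $\lambda r$ of $x$, such that

$$\operatorname{vol}_k(S_tZ)\ge r^k/\lambda\qquad\text{for all }t\in[0,H].$$

We prove the following statement by downward induction on $k$.

> **P($k$).** For every moderate $\lambda\ge2$ there is a procedure $\mathrm{Flow}_k$ that, on $(k,\lambda)$-thick inputs, is $r$-accurate and w.o.p. costs $\lesssim\lambda^{O(1)}\Delta+W/\lambda$.

The procedure is not given $Z$. The statement P($d+1$) is vacuous. Lemmas 6 and 7 form the inductive step. Let $\kappa>0$ be a sufficiently small constant depending only on $d$.

**Lemma 6.** *Assume P($k+1$). Let $K$ be a moderate integer that exceeds a sufficiently large power of $\Lambda$. There is a procedure $\mathrm{Frame}_k$ that takes $(x,H,R)$ and orthonormal vectors $e_1,\dots,e_k$, either fails or returns a point, and has the following properties w.o.p.*

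*(a) If it returns a point, that point is $R$-accurate.*

*(b) It does not fail if $D\le\kappa R^2/2$ for all pairs of points in the disc $\{x+u:u\in\operatorname{span}(e_1,\dots,e_k),\ \|u\|\le2R\}$.*

*(c) It costs $\lesssim K^{O(1)}\Delta+K^{-\eta/2}W$, where $\Delta$ and $W$ are taken at tolerance $R$.*

*Proof.* Choose the unit of length so that $R=1$. In this proof $C$ depends only on $d$. Put

$$r=K^{-1/4-\eta/2},\qquad I=\lceil2\log_2K\rceil,\qquad\delta=2^{-I}r.$$

**Step 1: one run.** A run from $x$ builds a path of sampled steps until it reaches time $H$. Step $j$ is as follows.

1. Put $t'=\min\{t_{j-1}+H/K,H\}$. Apply the solver from $y_{j-1}$ up to time $t'$ with tolerance $r$. Let $Z$ be a $\delta$-net, of size $K^{O(1)}$, of the ball of radius $3$ around the result. Write $Z_t=S_{t-t'}Z$.

2. Find $t_j\in[t',H]$ such that

$$\begin{aligned}&\text{if }t_j>t',\text{ then }\operatorname{vol}_{k+1}(Z_t)\ge\delta\text{ for all }t\in[t',t_j];\\&\text{if }t_j<H,\text{ then }\operatorname{vol}_{k+1}(Z_{t_j})\le2\delta.\end{aligned} \tag{11}$$

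3. Define $A_i$ by two fresh calls. Apply the solver from $y_{j-1}$ up to $t'$ with tolerance $2^{-i-1}r$. Then, if $t_j>t'$, apply $\mathrm{Flow}_{k+1}$ up to $t_j$ with tolerance $\delta/2$.

4. Draw two conditionally independent points $y_j,y_j'$ from (2) with $\pi=1$. Abort if $\sum_{l\le j}\|y_l-y_l'\|^2>\kappa^3$.

There are at most $K$ steps. By (11), the inputs to $\mathrm{Flow}_{k+1}$ are thick once its parameter $\lambda$ is a large enough power of $K$. By Lemma 2, $A_i$ is $2^{-i}r$-accurate for step $j$.

**Step 2: finding $t_j$.** Put $v(t)=\operatorname{vol}_{k+1}(Z_t)^2$. Let $\Phi(t)$ be $C$ times the sum of $\|S_{t-t'}p-S_{t-t'}p'\|^2$ over $p,p'\in Z$. Squared volumes are polynomials in squared distances, and these distances are nonincreasing and at most $6$. So for a suitable $C$,

$$|v(t)-v(s)|\le|\Phi(t)-\Phi(s)|.$$

Estimating the points of $Z_t$ to tolerance $K^{-O(1)}$ gives both $v(t)$ and $\Phi(t)$ to within $\delta^2/10$.

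Divide $[t',H]$ into cells of length $H/Q$, the last possibly shorter, and process them in order. Within a cell, recursively bisect every interval on which the estimated drop of $\Phi$ exceeds $\delta^2/2$. Such an interval has true drop at least $0.3\delta^2$, so each generation has $K^{O(1)}$ intervals. There are $\lesssim1$ generations, because $\Phi$ has a moderate Lipschitz constant. Between consecutive nodes, $v$ varies by at most $0.7\delta^2$.

Let $t_j$ be the first node at which the estimate of $v$ is at most $3\delta^2$, or $H$ if there is none. Then (11) holds.

To estimate $Z_t$ at a node, apply $\mathrm{Flow}_{k+1}$ to each point of $Z$, from $t'$ to the left end of the current cell. Then apply the solver up to $t$. The first call is omitted in the first cell. In later cells its input is thick, because the search did not stop earlier.

**Step 3: cost of a run.** All calls start within $K^{O(1)}$ of the trajectory of $x$ and have tolerance at least $K^{-O(1)}$. So each has $\Delta$-term at most $K^{O(1)}\Delta$.

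By (8), the $W$-terms of the solver calls in Step 2 sum to

$$\lesssim K^{O(1)}Q^{1-3a}W\le K^{O(1)}Q^{-1/5}W.$$

Choose $Q=K^{O(1)}$ so that this is at most $W/K$. There are then $K^{O(1)}$ calls to $\mathrm{Flow}_{k+1}$. Choose $\lambda=K^{O(1)}$ so that together they cost $\lesssim K^{O(1)}\Delta+W/K$.

The remaining solver calls are on the intervals $[t_{j-1},t']$. The point $A_i$ is needed with probability $O(2^{-i})$, and $2^{-i}2^{2ai}\le1$. By (8), the $W$-terms of these calls have expected sum

$$\lesssim K^{1-3a}r^{-2a}W=K^{1-5a/2+a\eta}W\le K^{-\eta/2}W.$$

**Step 4: the procedure.** The conditional variance of $y_j$ is half the conditional mean of $\|y_j-y_j'\|^2$. Also $\|y_j-y_j'\|\le3Ir$. So the abort rule gives, on every input,

$$\mathbb E\sum\|\xi_j\|^2\le\tfrac12(\kappa^3+9I^2r^2)+K\delta^2\le\kappa^3.$$

By Lemma 3(a),

$$\mathbb P\big(\max_j\|y_j-x_j\|>\kappa/100\big)\le9\cdot10^4\kappa\le\kappa_0/2. \tag{12}$$

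The *cross* at $x$ is the set $\{x,x\pm e_1,\dots,x\pm e_k\}$. Call it *firm* if $D\le\kappa$ for all its pairs.

The procedure $\mathrm{Frame}_k$ repeats the run from each point of the cross, and uses the results to estimate $D$ for all pairs of the cross. It fails if a repetition fails or if some estimate exceeds $3\kappa/4$. Otherwise it returns the result from $x$.

Part (c) follows from Step 3, Markov's inequality and Lemma 4(c). By (12) and Lemma 4(a), every result is w.o.p. within $\kappa/100$ of its target, so the estimates of $D$ are correct to within $\kappa/4$. Thus the procedure fails w.o.p. if the cross is not firm. Under the hypothesis of (b), the estimates pass the test, and the cross at each of the $2k+1$ starting points is firm.

By Lemmas 1(b) and 4, it remains to prove the following claim.

> Suppose that the cross at $x$ is firm. Then a run from $x$ aborts with probability at most $1/4$. For each $\mu$ with $\mathcal D(\mu)\le\kappa$, it returns a point that violates $\int g_+\,d\mu\lesssim1$ with probability at most $\kappa_0$.

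**Step 5: errors near a firm cross.** For the analysis, also stop the path as soon as $\|y_j-x_j\|>\kappa/100$. Let $\nu$ be the uniform measure on the cross, so that $\mathcal D(\nu)\le1$. Put

$$\gamma_j=c_j(\mu)+c_j(\nu)+(\operatorname{Var}\mu_{j-1}-\operatorname{Var}\mu_j)+\delta^2+\mathbf 1_{\{t_j=H\}}.$$

Lemma 3(b) gives $\mathbb E\sum\gamma_j\le C$. We show that

$$\int|\langle A_i-\hat y_j,p_j-\hat y_j\rangle|\,d(\mu+\nu)\lesssim4^{-i}r^2+\gamma_j, \tag{13}$$

$$\|A_i-\hat y_j\|\lesssim4^{-i}r^2+\gamma_j+\delta. \tag{14}$$

If $t_j=H$, then $\gamma_j\ge1$ and $b_j(\mu),b_j(\nu)\le2$. Both bounds then follow from the accuracy of $A_i$.

Suppose that $t_j<H$. Put $u_l^\pm=S_{t_j}(x\pm e_l)-x_j$, and let

$$\Pi=x_j+\operatorname{span}(u_1^+,\dots,u_k^+).$$

By firmness, the Gram matrix of the $u_l^\pm$ is within $\kappa$, entrywise, of that of the $\pm e_l$. Hence the $u_l^\pm$ are within $C\sqrt\kappa$ of $\pm e_l'$ for some orthonormal basis $(e_l')$ of $\Pi-x_j$.

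At time $t'$, the ball of Step 1 contains the images of the cross, of $y_{j-1}$ and of $\bar\mu_{j-1}$. It also contains the intermediate points used to compute the $A_i$. By (11), the image of this ball at time $t_j$ lies within $C\delta$ of $\Pi$.

So $\hat y_j$, every $A_i$ and the image of the cross lie within $C\delta$ of $\Pi$. Identity (3), applied on step $j$ at the point $\bar\mu_{j-1}$, gives

$$\|\bar\mu_j-S_{t_j-t_{j-1}}\bar\mu_{j-1}\|^2\le\operatorname{Var}\mu_{j-1}-\operatorname{Var}\mu_j.$$

Hence $\bar\mu_j$ lies within $C\sqrt{\gamma_j}$ of $\Pi$.

The point $3\hat y_j-\bar\mu_j-\bar\nu_j$ is within $C\sqrt\kappa$ of $x_j$. Since $\kappa$ is small, its orthogonal projection onto $\Pi$ lies in the convex hull of the projected image of the cross. So there is a probability measure $\nu'$ on the cross such that, for

$$\tilde\mu=\tfrac13(\mu+\nu+\nu'),$$

the mean of $\tilde\mu_j$ has the same projection onto $\Pi$ as $\hat y_j$. It follows that $b_j(\tilde\mu)^2\le C\gamma_j$. Since $\nu'\le(2k+1)\nu$, we also have $c_j(\tilde\mu)\le C\gamma_j$.

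The measure $\tilde\mu$ is determined before the $A_i$ are computed. Applying (4) to $A_i$ with the test measure $\tilde\mu_{j-1}$ gives (13).

Inequality (13) bounds each $\langle A_i-\hat y_j,u_l^+\rangle$. So it bounds the component of $A_i-\hat y_j$ parallel to $\Pi$. The normal component is at most $C\delta$. This gives (14).

**Step 6: proof of the claim.** Take $\mu=\delta_x$ in (14) and combine it with $\|A_i-\hat y_j\|\le2^{-i}r$. We get

$$\|A_i-\hat y_j\|^2\lesssim16^{-i}r^4+2^{-i}r(\gamma_j+\delta).$$

By (7),

$$\mathbb E\sum\|y_j-y_j'\|^2\lesssim Kr^4+r(1+K\delta)\lesssim K^{-\eta}.$$

Since $K$ exceeds a large power of $\Lambda$, Markov's inequality and (12) bound the abort probability by $1/4$.

Finally, take any $\mu$ with $\mathcal D(\mu)\le\kappa$. By (13), Lemma 3(c) applies with $\zeta_j=r^2$, and its right side is $\lesssim1+\sqrt Kr^2\le2$. Markov's inequality and (12) complete the proof. ∎

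**Lemma 7.** *P($k+1$) implies P($k$).*

*Proof.* Choose the unit of length so that the required tolerance is $\Lambda$, and replace $\lambda$ by $\lceil\lambda\Lambda\rceil$. Then $\lambda\ge\Lambda$. The set $Z$ in the definition of thickness has at most $\lambda$ points, lies within $\lambda$ of $x$, and satisfies $\operatorname{vol}_k(S_tZ)\ge1/\lambda$.

We choose integer constants $C_1,C_2,C_3$, in this order, depending only on $d$. Put

$$q=\lambda^{C_3},\qquad\rho=q^{-3/4},\qquad R=\rho\lambda^{-C_1},\qquad\omega=\rho\lambda^{-C_2},\qquad I=\lceil\log_2q\rceil.$$

**Step 1: one run.** Take $q$ sampled steps of duration $H/q$. In step $j$, write $y=y_{j-1}$.

Let $u$ range over a $\kappa^2R$-net of the ball $\|u\|\le\rho/5$. Let $(e_l)$ range over a $\kappa^2$-net of the orthonormal $k$-tuples. For each of these $\lambda^{O(1)}$ choices, call $\mathrm{Frame}_k$ with tolerance $R$ from $y+u$ and from $y+2u$. Its parameter $K$ is fixed in Step 4.

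- If for some choice both calls return points $y'$ and $y''$, the step is *regular*. Put $A_0=2y'-y''$, $r_j=\rho$ and $\pi_j=q^{-1/2}$.
- Otherwise the step is *irregular*. If it is the $l$-th irregular step, put $r_j=l^{-1/2}$ and $\pi_j=1$.

Every $A_i$ not yet defined is given by the solver with tolerance $2^{-i}r_j$. The procedure $\mathrm{Flow}_k$ is the repetition of this run.

**Step 2: accuracy.** In a regular step, $A_0$ is $\rho$-accurate. Indeed, $\|A_0-\hat y_j\|\le2\|u\|+3R\le\rho$. The excesses of $A_0$, $y'$ and $y''$, each taken from its own starting point, satisfy

$$g=2g'-g''+2\|y'-y''\|^2-2\|u\|^2.$$

Suppose that a test measure has $\mathcal D\le\rho^2$ at $y$. By the last form of (3), it has $\mathcal D\le3\rho^2$ at $y+u$ and at $y+2u$. Lemma 1(a) then gives $\int|g|\,d\mu\lesssim\rho^2$, and Lemma 1(b) applies.

On every execution,

$$\sum_jr_j^2/\pi_j\le1+\sum_{l\le q}1/l=O(\Lambda).$$

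By (7), Lemma 3 applies with $1\le V^2=O(\Lambda)$. For the analysis, stop the path as soon as $\|y_j-x_j\|>\Lambda$. This happens with probability $O(1/\Lambda)$.

If $\mathcal D(\mu)\le\Lambda^2$, then $b_j(\mu)\le2\Lambda$ on the stopped path. By (4), Lemma 3(c) applies with $\zeta_j=r_j$ and $\gamma_j=c_j(\mu)$. Its right side is $\lesssim1$ by Lemma 3(b). Markov's inequality and Lemmas 4 and 1(b) show that $\mathrm{Flow}_k$ is $\Lambda$-accurate.

**Step 3: few steps are irregular.** Let $T$ and $D$ now refer to step $j$ of the stopped path. We claim that the step is regular if $D\le\omega$ for all pairs in $\{y\}\cup S_{t_{j-1}}Z$. For $k=0$ the hypothesis of Lemma 6(b) always holds, so let $k\ge1$.

Expand about $y$ the wedge product that attains $\operatorname{vol}_k(S_{t_{j-1}}Z)$. This gives points $z_1,\dots,z_k\in S_{t_{j-1}}Z$ such that the vectors $v_l=z_l-y$ satisfy

$$\|v_l\|\le2\lambda,\qquad\|v_1\wedge\dots\wedge v_k\|\ge\frac1{(k+1)\lambda}.$$

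So the least singular value of $(v_1,\dots,v_k)$ is at least $\lambda^{-O(1)}$. Put $s=\rho\lambda^{-2}$ and

$$\Sigma=\Big\{y+\sum s_lv_l:\ s_l\ge0,\ \sum s_l\le s\Big\},\qquad u=\frac s{3k}\sum v_l.$$

Then $\|u\|\le\rho/5$. If $C_1$ is large, $\Sigma$ contains the $k$-dimensional discs of radius $2R$ about $y+u$ and $y+2u$.

Let $\tilde T$ be the affine map that agrees with $T$ on $y,z_1,\dots,z_k$. For $p\in\Sigma$, let $\mu$ be the measure on these points with mean $p$. It gives mass at least $1-s$ to $y$. So (3), applied at $p$, gives

$$\|Tp-\tilde Tp\|^2\le\operatorname{Var}\mu-\operatorname{Var}T\mu=\tfrac12\iint D\,d\mu\,d\mu\le s\omega.$$

The map $\tilde T$ changes each inner product $\langle v_l,v_{l'}\rangle$ by at most $\omega$. So for $p,p'\in\Sigma$,

$$D(p,p')\le Cs^2\omega+Cs\lambda\sqrt{s\omega}\le C\rho^2\lambda^{-C_2/2}\le\kappa R^2/4,$$

provided that $C_2$ is large.

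Rounding $u$ and an orthonormal basis of $\operatorname{span}(v_l)$ to the nets moves the two discs by $O(\kappa^2R)$. This changes $D$ by $O(\kappa^2R^2)$ for pairs in either disc. Lemma 6(b) now proves the claim.

Pairs within $Z$ dissipate at most $4\lambda^4$ in total over all steps. For pairs that involve $y_{j-1}$, apply Lemma 3(b) to the point mass at each element of $Z$. Their expected total dissipation is $O(\lambda^3)$.

Hence, with probability at least $0.99$, the stopped path has at most

$$m=C\lambda^4/\omega=C\lambda^{C_2+4}q^{3/4}$$

irregular steps.

**Step 4: cost.** As in Lemma 6, the sampling probabilities offset the finer tolerances of the $A_i$. By (8), the expected sum of the solver's $W$-terms over the regular steps is

$$\lesssim q^{-1/2}q^{1-3a}\rho^{-2a}W=q^{(1-3a)/2}W\le q^{-1/10}W.$$

In the first $m$ irregular steps we have $r_j\ge m^{-1/2}$. The expected sum over these steps is

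$$\lesssim m^{1-a}q^{-2a}m^aW\le C\lambda^{C_2+4}q^{-1/20}W.$$

Choose $C_3$ so that both are $\lesssim W/\lambda$.

There are now $\lambda^{O(1)}$ calls. Each starts within $\lambda^{O(1)}$ of the trajectory of $x$ and has tolerance at least $\lambda^{-O(1)}$. So the solver's $\Delta$-terms sum to $\lambda^{O(1)}\Delta$. By Lemma 6(c), the calls to $\mathrm{Frame}_k$ cost

$$\lesssim\lambda^{O(1)}\big(K^{O(1)}\Delta+K^{-\eta/2}W\big).$$

Take $K$ to be a large enough power $\lambda^{O(1)}$, multiplied by the power of $\Lambda$ that Lemma 6 requires. With probability at least $19/20$, the run then costs $\lesssim\lambda^{O(1)}\Delta+W/\lambda$. Apply Lemma 4(c). ∎

### A.6 Improving the exponent

**Lemma 8.** *There is $\vartheta=\vartheta(d,\eta)\in(0,1)$ such that a solver of exponent $a\in[\frac25(1+\eta),\frac12]$ yields a solver of exponent $\vartheta a$.*

*Proof.* By Lemma 7, P(0) holds, and every input is $(0,\lambda)$-thick. So $\mathrm{Flow}_0$ costs $\lesssim\lambda^{C_0}\Delta+W/\lambda$ on every input, where $C_0=C_0(d,\eta)$.

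Run it in lockstep for $\lambda=2,4,8,\dots$ up to a moderate bound, and take the first answer. For a moderate reference point, $W$ is moderate, so one of these values is of order $1+W^{1/(C_0+1)}$. The cost is then

$$\lesssim\Delta\,(1+W^{\vartheta}),\qquad\vartheta=\frac{C_0}{C_0+1}. \tag{15}$$

It remains to separate the two terms. Divide $[0,H]$ into an initial interval and $\lesssim1$ intervals of the form $[t,2t]$. Split the tolerance $r$ equally among them. Make the initial interval so short that one PPM step suffices, by (9). Use the procedure above on the other intervals. By Lemma 2, the result is $r$-accurate.

On $[t,2t]$, apply (15) with the reference point $S_tx$. The $\Delta$-term is then $\lesssim1$. Write $w_x(t)=\|\nabla F(S_tx)\|^2$. For any $z$, two applications of (10) give

$$w_x(t)\le w(0)+\frac{\|x-z\|^2}{t^2},\qquad w((B+2)t)\le w_x((B+1)t)+\frac{\|x-z\|^2}{t^2}.$$

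Therefore

$$t^2\big(w_x(t)-w_x((B+1)t)\big)\le2\|x-z\|^2+H^2\big(w(0)-w((B+2)H)\big).$$

Substituting this into (15) gives the bound in Definition 4, with exponent $\vartheta a$ and constant $B+2$. ∎

*Proof of Theorem 1.* Start from Lemma 5 and apply Lemma 8 until $a<\frac25(1+\eta)$. The number of applications depends only on $d$ and $\eta$.

Run the final solver with $x=0$, $H=1$ and $r=\epsilon/2$, and take $z=0$. Since $w(0)\le1$, its cost is w.o.p. $\lesssim\epsilon^{-2a}$. This is at most $C_{d,\eta}\epsilon^{-4/5-\eta}$, and we halt the solver if it exceeds that budget. Adding the smoothing error $\epsilon/2$ proves the theorem. ∎

## B LOWER BOUND PROOFS

### B.1 The hard functions

Let $m=d-1$, and write points as $(s,y_1,\dots,y_m)$. The coordinate $s$ acts as a clock. Let $n$ be large and put $L=\log n$. With $H_m=1$, define for $1\le j\le m$

$$K_j=n^{6^{j-1}},\quad H_{j-1}=\frac{H_j}{3K_j},\quad Y_j=\frac{H_{j-1}^{3/2}}L,\quad\theta_j=\frac L{\sqrt{K_j}},\quad\sigma_j=\frac{Y_j}{L\sqrt{K_j}}.$$

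Then $\sigma_j\theta_jK_j=Y_j$. For $j<m$ we have $K_{j+1}=K_j^6$, and so

$$Y_{j+1}^2=27\sqrt{K_{j+1}}\,Y_j^2,\qquad\sigma_{j+1}Y_{j+1}=27Y_j^2/L. \tag{16}$$

**Blocks and labels.** The interval $[0,1]$ is the only *block* of level $m$. The first third of a block of level $j\ge1$ is divided into $K_j$ equal blocks of level $j-1$, its *children*. Blocks of level $0$ are *leaves*.

The root has a uniform label in $\{\pm1\}$. Given the label $b$ of a block of level $j$, its children have independent labels in $\{\pm1\}$ with mean $\theta_jb$.

**Phases.** The following intervals are *phases*, and each carries a function $P$.

| Phase | $P(y)$ |
|---|---|
| A leaf with label $b$ | $-b\sigma_1y_1$ |
| Second third of a block of level $1\le j<m$ | $\lvert Y_jy_j/10-\sigma_{j+1}y_{j+1}\rvert$ |
| Last third of a block of level $1\le j<m$ | $4Y_j\lvert y_j\rvert$ |

Fix a smooth function $\psi\ge0$ with integral $1$ and compact support in $(0,1)$. On a phase $[s_0,s_0+\ell]$, put

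$$G(s,y)=\ell^{-1}\psi\big((s-s_0)/\ell\big)\,P(y),$$

and put $G=0$ elsewhere. Define

$$F(s,y)=-s+\frac{s^2}{200}+\sum_{j=1}^m\frac{y_j^2}{2LH_j}+G(s,y)$$

if $|y_j|\le2Y_j$ for all $j$, and $F=+\infty$ otherwise. Only the leaf labels enter $F$.

**Lemma 9.** *For large $n$, the pair $(F,0)$ is admissible. Each proximal, value or subgradient query can be answered by reading at most one leaf label.*

*Proof.* Consider a phase that belongs to a block of level $j\in\{0,\dots,m-1\}$. It has length $\ell\ge H_j/3$. By (16) and the definitions,

$$|P|\le CH_j^3/(L^2\sqrt{K_{j+1}})$$

on the domain of $F$.

On this phase, $G$ is a maximum of at most two smooth functions $\tilde G$, each linear in $y$. They satisfy

$$|\partial_s\tilde G|\le\frac C{L^2\sqrt{K_{j+1}}},\qquad|\partial_s^2\tilde G|\le\frac C{L^2},\qquad|\partial_s\partial_{y_i}\tilde G|\le\frac C{L\sqrt{H_i}}. \tag{17}$$

For the last bound, only $i=j$ and $i=j+1$ can contribute. The corresponding derivatives are at most $CY_j/H_j^2$ and $C\sigma_{j+1}/H_j^2$.

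Rescale the coordinates so that the quadratic part of $F$ has identity Hessian. By (17), the Hessian of $\tilde G$ then has norm $O(L^{-1/2})$. So $F$ is convex on each phase. Since $G$ vanishes near the ends of the phases, $F$ is convex everywhere. Also $\nabla F(0)=(-1,0,\dots,0)$.

The claim is clear for value and subgradient queries. For a proximal query $(u,\beta)$, consider the strictly convex function

$$s\mapsto\min_y\big\{\beta F(s,y)+\tfrac12\|(s,y)-u\|^2\big\}.$$

It does not depend on the labels outside the leaves or near their endpoints. Its slopes at those endpoints therefore show which leaf, if any, contains its minimizer, before any label is read. The label of that leaf determines the answer. ∎

### B.2 The flow recovers the root label

**Lemma 10.** *With probability $1-o(1)$, the flow from $0$ satisfies $b\,y_m(1)\ge0.7Y_m$, where $b$ is the root label.*

*Proof.* While the trajectory is in the interior of the domain and $t\le1$, inequality (17) gives

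$$\dot s=1-s/100-\partial_sG\in[0.98,1.01].$$

Consider a block of level $j\ge1$ with label $b$, and let its children have labels $b_i$. The *output phase* of a child is the child itself if $j=1$, and its second third otherwise. Let $\omega_i$ be the integral of

$$\frac{\ell^{-1}\psi((s-s_0)/\ell)}{1-s/100}$$

over the output phase of child $i$. These weights are deterministic and lie in $[1,1.02]$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every block and every $l\le K_j$ satisfy

$$\Big|\sum_{i\le l}\omega_i(b_i-\theta_jb)\Big|\le L\sqrt{K_j}/10. \tag{18}$$

Assume (18). We verify the following properties of all blocks, in order of increasing $s$.

1. On entering a block of level $j$ we have $y_j=0$, and $|y_j|\le1.3Y_j$ throughout the block.
2. At the end of its first third, $by_j\ge0.8Y_j$.
3. If $j<m$, then $by_j\ge0.6Y_j$ throughout its second third, and $y_j=0$ on leaving the block.

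The quadratic term changes $y_j$ by $O(Y_j/L)$ over the whole block. In the first third, the only other force on $y_j$ acts during the output phases of the children.

For $j\ge2$, property 3 for child $i$ and (16) show that the expression inside the absolute value has sign $b_i$ throughout that child's output phase. So for every $j\ge1$ we have $\partial_{y_j}P=-b_i\sigma_j$ there. By (17), the phase adds

$$b_i\sigma_j\big(\omega_i+O(K_j^{-1/2})\big)$$

to $y_j$. Summing and using (18), after $l$ children we have

$$\Big|by_j-\frac{Y_j}{K_j}\sum_{i\le l}\omega_i\Big|\le(0.1+o(1))Y_j.$$

Since $\sigma_j=o(Y_j)$, this proves property 2, and also the bound in property 1 during the first third.

Now let $j<m$. The second third moves $y_j$ toward zero by at most $0.11Y_j$. The last third pulls it toward zero with total strength at least $3Y_j$, so it reaches zero and stays there. No force acts on it again before the next block of level $j$. This proves the remaining properties. In particular, the trajectory stays in the interior of the domain.

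After the first third of the root, only the quadratic term acts on $y_m$. The lemma follows from property 2. ∎

### B.3 The root label is expensive to learn

**Lemma 11.** *Suppose that all $\theta_i\le1/2$. Let a randomized algorithm adaptively read $q$ leaves of a block of level $j$ whose label is uniform. Let $M$ be the conditional mean of that label given the transcript. Then*

$$\mathbb EM^2\le\Gamma_j\,\mathbb Eq,\qquad\Gamma_j=\prod_{i\le j}32\theta_i^2.$$

*Proof.* The case $j=0$ is clear. Let $j\ge1$ and $\theta=\theta_j$. Include the random seed in the transcript, and let $\mathbb P_\pm$ be its law given the label $\pm1$.

Let $q_i$ be the number of leaves read below child $i$. Let $M_i$ be the posterior mean of that child's label, computed from those leaves under a uniform prior. The subtrees are independent given the label of the block, so

$$\frac{d\mathbb P_+}{d\mathbb P_-}=\prod_i\frac{1+\theta M_i}{1-\theta M_i}.$$

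Let $\mathbb Q_i$ be obtained from $\mathbb P_+$ by making the label of child $i$ uniform. Then $d\mathbb P_+/d\mathbb Q_i=1+\theta M_i\ge1/2$.

Under $\mathbb Q_i$, the other subtrees serve only as independent randomness. So $\mathbb E_{\mathbb Q_i}M_i=0$, and by induction

$$\mathbb E_{\mathbb Q_i}M_i^2\le\Gamma_{j-1}\mathbb E_{\mathbb Q_i}q_i\le2\Gamma_{j-1}\mathbb E_+q_i.$$

For $|u|\le1/2$ we have $(1+u)\log\frac{1+u}{1-u}\le2u+8u^2$. Therefore

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le16\theta^2\Gamma_{j-1}\mathbb E_+q\le\Gamma_j\,\mathbb Eq.$$

Finally,

$$\mathbb EM^2=\int\frac{(d\mathbb P_+-d\mathbb P_-)^2}{2(d\mathbb P_++d\mathbb P_-)}\le\int\big(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-}\big)^2\le\mathrm{KL}(\mathbb P_+\|\mathbb P_-).$$

This completes the induction. ∎

*Proof of Theorem 2.* Choose the largest $n$ such that $Y_m=(3K_m)^{-3/2}/L\ge2\epsilon$. Then $K_m\ge c_d(\epsilon L)^{-2/3}$ and $L\le\log(1/\epsilon)$.

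By Lemmas 9 and 10, a method of cost $N$ and accuracy $\epsilon$ yields an algorithm that reads at most $N$ leaves and finds the root label with probability at least $2/3-o(1)$. That probability is at most $\frac12+\frac12\mathbb E|M|$. Hence $\mathbb EM^2\ge1/9-o(1)$, and Lemma 11 gives

$$N\ge c_dL^{-2m}\prod_jK_j=c_dL^{-2m}K_m^{\frac65(1-6^{-m})}\ge c_d'\,L^{-2m-1}\epsilon^{-\frac45(1-6^{-m})}.$$

Since $m=d-1$, the theorem follows. ∎

*Proof of Proposition 1.* This is a standard fooling argument. It suffices to use two coordinates. Divide $[0,1/2]$ into $2N$ intervals $[s_i,s_i+\ell]$ with $\ell=1/(4N)$. For $b_i\in\{0,\pm1\}$ and $|y|\le\ell$, put

$$F(s,y)=-s+\frac{s^2}{200}+\frac{y^2}2-c\,\ell\sum_ib_i\,\psi\big((s-s_i)/\ell\big)\,y,$$

and put $F=+\infty$ for $|y|>\ell$.

The Hessian of the last term is $O(c)$, so $(F,0)$ is admissible for a small absolute constant $c$. As in Lemma 9, each query reads at most one $b_i$. Answer $0$ every time.

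At least $N$ of the $b_i$ remain unread. Setting them all to $+1$ gives $y(1)\ge Nc\ell^2/3$. Setting them all to $-1$ gives the opposite value. The method returns the same point in both cases, so its error is at least $c/(48N)$ in one of them. ∎
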